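\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\rr}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bl}{\bar\lambda}
\newcommand{\io}{\iota}
\newcommand{\osc}{\operatorname{osc}}
\def\para#1{\vskip 0.4\baselineskip\noindent{\bf #1}}
\def\step#1{\vskip 0.4\baselineskip\noindent{\it #1}}
\def\qed{\hfill$\Box$}

\title{\bf Existence of Uniform Saddle Points in Discrete Markov Games
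and Periodic Regime-Switching Differential Games
with Tame Switching Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives sufficient conditions for saddle points that are uniform
over all long horizons and small discount rates. It treats games of
regime-switching diffusions on a torus, with an uncontrolled, H\"older
continuous, diagonally dominant diffusion matrix, together with the
discrete Markov games that approximate them. Neither absorption nor
communication between regimes is required. Outside a uniformly transient
set of regimes, each switching rate must be a positive continuous function
times a definable (for example, semialgebraic) function of the controls,
which may vanish. Ordinary controls are covered under Isaacs' condition,
and relaxed controls when the definable factors are finite sums of
products. The discrete values converge uniformly in the discount rate. An
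example shows that the positivity assumption cannot be dropped.
\end{abstract}

\section{Introduction}

In a regime-switching game, the players may influence both the motion of a
diffusion and the changes of its environment. Some changes, such as
failure, default, or capture, are irreversible, and a player may be able to
postpone them forever. The long-run outcome then depends on the initial
regime. It is natural to ask whether such a game has a saddle point that
does not depend on the horizon, and whether numerical approximations remain
reliable as the discount rate vanishes.

Markov chain approximations of games with separated controls were developed
by Kushner \cite{K02}. Song and Yin \cite{SY} proved that a finite-state
Markov game has equal upper and lower values if its data are separable or
convex-concave, or if relaxed controls are used. They applied this to
regime-switching diffusions. Their theorem assumes that the chain is
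absorbed with probability bounded below, whatever the players do. Replacing
separability by Isaacs' condition is classical for a fixed horizon; see
\cite{HL}. The absorption assumption is the more serious restriction.

Without absorption, games with finitely many states and actions have a
limit value \cite{BK} and a uniform value \cite{MN}; see \cite{Ney} for
continuous time. Bolte, Gaubert, and Vigeral \cite{BGV} extended this to
classes of games with compact action sets and definable transitions, still
with finitely many states. That work is the closest to ours. Continuity of
the transitions is not enough \cite{Vig,Zil,SV}. For infinite state spaces,
the results we know rely on further structure, such as ergodicity
\cite{BG,K04}, a Doeblin condition \cite{CLSZ}, commutativity \cite{Ven},
or a single controller with nonexpansive dynamics \cite{BGQ} or a convex
Hamiltonian \cite{IJ}.

We remove the absorption assumption for a class that includes both discrete
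Markov games and regime-switching differential games. The diffusion is
periodic and nondegenerate, and the players control its drift and the
switching rates. Outside a uniformly transient set of regimes, each rate is
a positive continuous function times a definable function of the controls.
Under Isaacs' condition, or in relaxed controls when the definable factors
are finite sums of products, we prove three things.
\begin{itemize}
\item The differential game and each approximating Markov game have a
uniform saddle point.
\item The discrete values converge to that of the differential game
uniformly in the discount rate.
\item A single pair of strategies is nearly optimal for all fine meshes and
all long horizons.
\end{itemize}
Theorems 3.3 and 3.6 of \cite{SY} are the special case with no diffusion
and with every nonabsorbing state transient. To our knowledge, no uniform
value theorem was available for controlled diffusions whose regimes the two
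players can disconnect. The finite-state theory does not give one by
passage to the limit: in our example in Section IV, every approximating
game has a uniform saddle point and the differential game has none.

The proof approximates the discounted equation, for all discount rates at
once, with finitely many spatial profiles and two real parameters per
regime. A Lyapunov function converts the approximations into exact
sub- and supersolutions. Several ideas are borrowed. The use of definability
to obtain bounded variation comes from \cite{BK,BGV}, and the strategy is
that of Mertens and Neyman \cite{MN}. Errors in the rates are measured in
relative terms, as in Solan \cite{Sol}. The Lyapunov function combines the
idea behind Doob's upcrossing inequality with a Hopf barrier.

Section II formulates the games. Section III proves the existence theorem.
Section IV treats the numerical approximation and gives the example.
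Section V contains further remarks.

\section{Formulation}

Let $G=\rr^d/\mathbb Z^d$ and $\M=\{1,\dots,m_0\}$. We allow $d=0$; then
$G$ is a point and all derivatives are zero. In regime $\io$, player $i$
has a nonempty compact control set $U_i(\io)$ in a Euclidean space.
Player 1 minimizes and player 2 maximizes. With $r=(r_1,r_2)$, the data are
a symmetric matrix $A(x,\io)=(a_{jk})$, a drift $b(x,\io,r)$, switching
rates $q_{\io\ell}(x,r)\ge0$ for $\ell\ne\io$, a running cost $c(x,\io,r)$,
and a stopping cost $g(x,\io,r)$.

\begin{itemize}
\item[(A1)] All data are continuous, $A$ is H\"older continuous with
exponent $\alpha_0>0$, and $a_{jj}>\sum_{k\ne j}|a_{jk}|$.
\end{itemize}

The action set $R_i(\io)$ is $U_i(\io)$ for \emph{ordinary controls}. For
\emph{relaxed controls} it is the compact space of probability measures on
$U_i(\io)$, and the data are extended by integration. Write
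$f_\io=f(\cdot,\io)$, $L_\io=\frac12\operatorname{tr}(A(\cdot,\io)D^2)$,
and $\|\cdot\|$ for the supremum norm. The differential game $\Gamma^0$ has
state space $G_0\times\M$, where $G_0=G$, and generator
\[
\G^{0,r}f(x,\io)=L_\io f_\io+b\cdot\nabla f_\io
+\sum_{\ell\ne\io}q_{\io\ell}\,(f_\ell-f_\io).
\]

For $h>0$ with $1/h\ge3$ an integer, let $G_h$ be the grid of mesh $h$. The
generator $\G^{h,r}$ on $G_h\times\M$ has the same switching part. Its
spatial jumps are those of the central difference scheme used in \cite{SY},
with rates
\[
\frac{a_{jj}-\sum_{k\ne j}|a_{jk}|\pm hb_j}{2h^2}\ \text{ to }x\pm he_j,
\qquad
\frac{a_{jk}^+}{2h^2}\ \text{ to }x\pm h(e_j+e_k),
\qquad
\frac{a_{jk}^-}{2h^2}\ \text{ to }x\pm h(e_j-e_k),
\]
where $j<k$ in the last two. We consider only $h$ so small that the first
rates are positive. For each fixed $f\in C^2$, we have
$\G^{h,r}f-\G^{0,r}f\to0$ as $h\to0$, uniformly in the state and in $r$.
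Choose any time step $\Delta=\Delta^h\in(0,1]$ for which
$I+\Delta\G^{h,r}$ is a transition matrix for all actions. This defines the
discrete Markov game $\Gamma^h$. When $d=0$ and $\Delta=1$, it is an
arbitrary finite-state Markov game with continuous data.

Time ranges over $[0,\infty)$ in $\Gamma^0$ and over the multiples of
$\Delta$ in $\Gamma^h$, $h>0$. In the latter case $\int_s^t$ means $\Delta$
times the sum over the times in $[s,t)$.

\begin{defn}\rm
A \emph{play} of $\Gamma^h$ consists of a filtered probability space, an
adapted state process $X=(x,\alpha)$ with a given initial state, and
progressively measurable actions $u_i(t)\in R_i(\alpha(t))$, such that
$f(X(t))-\int_0^t\G^{h,u(s)}f(X(s))\,ds$ is a martingale for every
$f\in C^2$. If $h=0$, then $x$ is continuous and $\alpha$ is right
continuous with left limits.
\end{defn}

\begin{defn}\rm
A \emph{strategy} consists of a radius $\theta>0$ and a sequence of Borel
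decision rules. Put $\tau_0=0$. Let $\tau_{n+1}$ be the first time after
$\tau_n$ at which the regime changes, or $|x(t)-x(\tau_n)|\ge\theta$, or
$t-\tau_n\ge1$. On $[\tau_n,\tau_{n+1})$ the player holds an action
determined by $\big(\tau_j,X(\tau_j),\int_0^{\tau_j}g\,ds\big)$, $j\le n$.
\end{defn}

Thus $\tau_{n+1}-\tau_n\le2$ and $\tau_n\to\infty$. A strategy is tested
against every play in which its owner follows it, so the opponent may see
the owner's current action. Any two strategies have a common play. For
$h=0$ it is obtained by concatenating solutions of martingale problems with
constant actions \cite{StV}.

Let $C(t)=\int_0^tc\,ds$. For a horizon $t>0$ and a discount rate
$\la\in(0,1]$, define
\[
J_t=\frac1t\,\EE\int_0^t\big(C(s)+g\big)\,ds,\qquad
J^\la=\EE\int_0^\infty e^{-\la s}(c+\la g)\,ds .
\]
For $h>0$, replace $e^{-\la s}$ by $(1+\la\Delta)^{-1-s/\Delta}$. Each
quantity is the expected running cost plus stopping cost at an independent
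random time, which is uniform for $J_t$ and exponential or geometric for
$J^\la$. If $c=0$, they are the usual average and normalized discounted
costs. The upper value $V^{h,+}_\la$ is the infimum, over strategies of
player 1, of the supremum of $J^\la$ over the corresponding plays. The
lower value $V^{h,-}_\la\le V^{h,+}_\la$ is defined symmetrically.

\begin{defn}\label{d:unif}\rm
The game has a \emph{uniform saddle point} with value $V$ if, for every
$\e>0$, there are $t_0\ge1$ and a strategy for each player with the
following property. For every initial state $(x,\io)$, every $t\ge t_0$,
and every $\la\le1/t_0$,
\begin{equation}\label{unif}
\begin{aligned}
J_t,\ J^\la&\le V(x,\io)+\e &&\text{whenever player 1 follows his strategy},\\
J_t,\ J^\la&\ge V(x,\io)-\e &&\text{whenever player 2 follows hers}.
\end{aligned}
\end{equation}
\end{defn}

As in \cite{SY}, ``saddle point'' refers to equality of what the two
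players can guarantee. In game theory $V$ is called the uniform value.

The residual of the dynamic programming equation is
\[
\R^{h,r}_\la f=\G^{h,r}f+c+\la(g-f).
\]
Call $w\in C^2$ a \emph{supersolution} for $(\la,h)$, with radius $\theta$
and Borel rule $r_1(y,\io)$, if
\begin{equation}\label{super}
\R_\la^{h,(r_1(y,\io),r_2)}w(x,\io)\le0
\quad\text{for all }\io,\ r_2,\ y\in G,\ x\in G_h
\text{ with }|x-y|\le\theta .
\end{equation}
For a \emph{subsolution}, exchange the players and reverse the inequality.

\begin{lem}\label{l:ver}
If $w^+$ is a supersolution and $w^-$ a subsolution for $(\la,h)$, then
$w^-\le V^{h,-}_\la\le V^{h,+}_\la\le w^+$.
\end{lem}

\para{Proof.} Let player 1 choose $r_1(X(\tau_n))$ at time $\tau_n$. By
(\ref{super}), the discounted cost up to time $t$ plus $e^{-\la t}w^+(X(t))$
is a supermartingale. For $h>0$, use $(1+\la\Delta)^{-t/\Delta}$ in the last
term. Let $t\to\infty$. The lower bound is symmetric. \qed

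\section{Existence of Saddle Points}

\subsection{Assumptions and Main Result}

Fix an o-minimal structure on the real field. The reader may take
``definable'' to mean ``semialgebraic''. We use the following facts from
\cite[Chapters 1, 3, 6, 7]{vdD}.

\begin{lem}\label{l:omin}
Sets described by first-order formulas in definable sets and functions are
definable. A definable subset of $\rr$ is a finite union of points and
intervals. A definable family of nonempty sets has a definable selection. A
definable real function on $(0,a)$ is $C^1$ and monotone near $0$.
\end{lem}

We need two further assumptions on the data.
\begin{itemize}
\item[(A2)] There are a set $\T\subset\M$, possibly empty, with indicator
$\chi_\io$, and numbers $Z_\io\ge1$, such that
$\sum_{\ell\ne\io}q_{\io\ell}(x,r)(Z_\ell-Z_\io)\le-\chi_\io$ for all
$x,\io,r$. Moreover, $c(\cdot,\io,\cdot)=0$ for $\io\notin\T$.
\item[(A3)] For $\io\notin\T$, the sets $U_i(\io)$ are definable and the
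rates are \emph{tame}, meaning that
\[
q_{\io\ell}(x,r)=\rho_{\io\ell}(x,r)F_{\io\ell}(r),\qquad
r\in U_1(\io)\times U_2(\io),
\]
where $\rho_{\io\ell}>0$ is continuous and $F_{\io\ell}\ge0$ is continuous
and definable.
\end{itemize}
By (A2), the expected time spent in $\T$ is at most $\max Z$. If $c=0$,
then (A2) holds with $\T=\emptyset$. We also require one of the following.
\begin{itemize}
\item[(O)] Ordinary controls are used and Isaacs' condition holds: for all
$x$, $\io$, $p\in\rr^d$, $z\in\rr^{m_0}$, and $\la\in(0,1]$, the function
\begin{equation}\label{ham}
r\mapsto b\cdot p+\sum_{\ell\ne\io}q_{\io\ell}z_\ell+c+\la g
\end{equation}
has a saddle point on $R_1(\io)\times R_2(\io)$.
\item[(R)] Relaxed controls are used, and each $F_{\io\ell}$ is a finite sum
of products $f_1(r_1)f_2(r_2)$ of continuous definable functions.
\end{itemize}
Under (R), the function (\ref{ham}) is continuous and bi-affine on compact
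convex sets, so it has a saddle point by the minimax theorem \cite{Sion}.
The condition on $F_{\io\ell}$ holds for polynomials, and whenever one
control set is finite.

\begin{thm}\label{t:main}
Assume {\rm(A1)--(A3)} and either {\rm(O)} or {\rm(R)}. Let $\Gamma^h$ be
any of the discrete Markov games $(h>0)$ or the differential game $(h=0)$.
Then $V^{h,+}_\la=V^{h,-}_\la=:V^h_\la$ for all $\la\in(0,1]$. As
$\la\to0$, $V^h_\la$ converges uniformly to a function $V^h$, and
$\Gamma^h$ has a uniform saddle point with value $V^h$.
\end{thm}

To recover \cite[Theorems 3.3 and 3.6]{SY}, take $d=0$ and $\Delta=1$, and
let $\T$ be the set of nonabsorbing states. At the absorbing states use
one-point control sets and $c=0$, so that (A3) is trivial. The absorption
hypothesis of \cite{SY} gives (A2), with $Z-1$ the maximal expected
absorption time. In that paper $g$ does not depend on the controls, so
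separability gives (O). Convex-concavity also gives (O), because
convex-concave transition probabilities that sum to one are bi-affine.
Finally, in every play $J_t$ tends to the total cost of \cite{SY}.

\subsection{Auxiliary Lemmas}

Let $\Lambda\ge1$ bound $|b|$, $|c|$, $|g|$, and $\sum_\ell q_{\io\ell}$.
Put $B=\Lambda\max Z$ and $\bl_\io=\la+\chi_\io$. Then
\begin{equation}\label{Z}
(\G^{h,r}-\la)Z\le-\bl_\io,\qquad |c+\la g|\le\Lambda\bl_\io .
\end{equation}
By (A1) and (A3), there is a modulus of continuity $\omega$ such that
\begin{equation}\label{rel}
|q_{\io\ell}(x,r)-q_{\io\ell}(y,r)|\le
\omega(|x-y|)\,\big(q_{\io\ell}(x,r)+\chi_\io\big).
\end{equation}
Integration preserves this bound, so it also holds for relaxed controls.
From now on, $C$ denotes a constant depending only on the data.

Fix $p>\max\{1,2d,d/\alpha_0\}$. By \cite[Chapter 9]{GT}, the map
$I-L_\io:W^{2,p}(G)\to L^p(G)$ is an isomorphism. The Sobolev embedding and
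interpolation therefore give
\begin{equation}\label{ell}
\|\psi\|_{W^{2,p}}+\|\psi\|_{C^{1,1/2}}\le C(\|L_\io\psi\|+\|\psi\|),
\qquad
8\Lambda\|\nabla\psi\|\le\|L_\io\psi\|+C\osc\psi .
\end{equation}
We use Bony's maximum principle \cite{Bony} in the following form. If
$\psi\in W^{2,p}$ near $y$, $L_\io\psi$ is continuous there, and $\psi$ has
a local maximum at $y$, then $L_\io\psi(y)\le0$.

Define
\[
\Theta(t)=\tfrac12\big(t+1-\sqrt{1+t^2}\big),\qquad
\Phi_{v,s}(t)=s\,\Theta\big((t-v)/s\big)\quad(s>0).
\]
Then $\Theta(0)=0$ and $0<\Theta'<1$. The function $\Theta''$ is negative
and even, and $|\Theta''|\ge1/25$ on $[-2,2]$. Also, $\Phi_{v,s}(t)$ is
Lipschitz jointly in $(v,s,t)$.

\begin{lem}\label{l:prof}
Let $K\ge1$. Let $P_\io(K)$ be the set of $\psi\in W^{2,p}$ with
$0\le\psi\le1$, $L_\io\psi$ continuous, and $\|L_\io\psi\|\le K$.
\begin{itemize}
\item[\rm(a)] For each $\eta\in(0,1]$ there is a finite set
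$\N\subset C^2(G)$, bounded by $2$ in supremum norm, with the following
property. For each $\psi\in P_\io(K)$ there is $\phi\in\N$ such that
$\|\phi-\psi\|_{C^1}\le\eta$, and such that for every $x$ some $y$ satisfies
$|x-y|\le\eta$ and $|L_\io\phi(x)-L_\io\psi(y)|\le\eta$.
\item[\rm(b)] There is $\kappa(K)\in(0,1]$ with the following property. If
$\psi\in P_\io(K)$, $\osc\psi\ge1/2$, and
$\|\phi-\psi\|_{C^1}\le1/(4\sqrt d)$, then some smooth $\beta$ satisfies
\begin{equation}\label{bar}
\kappa(K)\le\beta\le1,\qquad
L_\io\beta-\Lambda|\nabla\beta|-\Lambda\beta
+\tfrac12|\Theta''(\phi)|\,\nabla\phi\cdot A\nabla\phi\ge2\kappa(K).
\end{equation}
\end{itemize}
\end{lem}

\para{Proof.} For $d=0$, (a) is trivial and (b) is vacuous. Let $d\ge1$.

(a) Let $j_a$ be a standard mollifier of radius $a$. By (\ref{ell}) and
H\"older's inequality,
\[
\|j_a*\psi-\psi\|_{C^1}\le CKa^{1/2},\qquad
\|L_\io(j_a*\psi)-j_a*L_\io\psi\|\le CKa^{\alpha_0-d/p}.
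\]
Fix $a\le\eta$ making both bounds at most $\eta/2$. By the intermediate
value theorem, $(j_a*L_\io\psi)(x)=L_\io\psi(y)$ for some $y$ within $a$ of
$x$. The functions $j_a*\psi$ are bounded in $C^3$, so they have a
sufficiently fine finite net in $C^2$.

(b) We have $|\nabla\psi(x_0)|\ge1/\sqrt d$ at some point $x_0$. By
(\ref{ell}), $|\nabla\phi|\ge1/(4\sqrt d)$ on a ball about $x_0$ whose
radius $a$ depends only on $K$ and the data. On this ball, the term
containing $\Theta''$ in (\ref{bar}) is at least a constant $c_1>0$. Put
\[
\beta_0(x)=\sum_{n\in\mathbb Z^d}e^{-m|x-x_0-n|^2}.
\]
Take $m$ so large that
$2m^2z\cdot Az-m\operatorname{tr}A-2m\Lambda|z|-\Lambda\ge1$ for $|z|\ge a$.
Then $L_\io\beta_0-\Lambda|\nabla\beta_0|-\Lambda\beta_0\ge\beta_0$ outside
the ball. Let $\beta$ be a positive multiple of $\beta_0$ with $\beta\le1$
and $|L_\io\beta|+\Lambda|\nabla\beta|+\Lambda\beta\le c_1/2$. The multiple
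can be chosen independently of $x_0$ and $\io$. Take
$\kappa(K)=\min\{c_1/4,\frac12\min\beta\}$. \qed

\begin{lem}\label{l:model}
Fix $(x,\io)$ and $\eta>0$. There are definable sets $\hat R_i$,
surjections $\pi_i:R_i(\io)\to\hat R_i$, and definable functions
$\hat b,\hat c,\hat g,\hat q_{\io\ell}$ on $\hat R_1\times\hat R_2$ such
that
\[
|\hat b-b|\le\eta,\quad|\hat g-g|\le\eta,\quad|\hat c-c|\le\eta\chi_\io,
\quad|\hat q_{\io\ell}-q_{\io\ell}|\le\eta(q_{\io\ell}+\chi_\io).
\]
Here the data are evaluated at $(x,\io,r)$ for any $r$, and the new
functions at $(\pi_1r_1,\pi_2r_2)$.
\end{lem}

\para{Proof.} Consider ordinary controls first. If $\io\notin\T$, let
$\pi_i$ be the identity, keep $F_{\io\ell}$, and approximate $b$, $g$, and
$\rho_{\io\ell}$ uniformly by polynomials in $r$. If $\io\in\T$, partition
$U_i(\io)$ into finitely many small Borel sets, and let $\pi_i$ send each of
them to one of its points.

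Under (R), the approximations just constructed are bilinear functions of two
finite-dimensional vectors $\mathbf f_1(r_1)$ and $\mathbf f_2(r_2)$. Their
entries are continuous definable functions if $\io\notin\T$, and indicators
if $\io\in\T$. In both cases $\mathbf f_i(U_i(\io))$ is compact and
definable. The map $\pi_i(\mu)=\int\mathbf f_i\,d\mu$ is onto its convex
hull, which is definable by Carath\'eodory's theorem. Integration preserves
the four inequalities. \qed

\subsection{Sub- and Supersolutions of Bounded Variation}

The next lemma is the main step.

\begin{lem}\label{l:key}
Under the hypotheses of Theorem {\rm\ref{t:main}}, for every $\e>0$ there
are $\theta,h_0,\la_*>0$ and uniformly bounded functions $w^\pm_\la\in C^2$,
$0<\la\le1$, with the following properties.
\begin{itemize}
\item[\rm(a)] $\|w^+_\la-w^-_\la\|\le\e$.
\item[\rm(b)] For $0\le h\le h_0$, $w^+_\la$ is a supersolution and
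$w^-_\la$ a subsolution for $(\la,h)$, with radius $\theta$. Their rules do
not depend on $h$, and are jointly Borel in $(\la,y)$ for $\la\le\la_*$.
\item[\rm(c)] The maps $\la\mapsto w^\pm_\la$ are continuous from
$(0,\la_*]$ to $C^2$. There is a continuous integrable function
$\xi_0\ge0$ on $(0,\la_*]$ with
$\|w^\pm_\la-w^\pm_{\la'}\|\le\int_\la^{\la'}\xi_0$ for
$\la<\la'\le\la_*$.
\end{itemize}
If $d=0$, there is no restriction on $h$.
\end{lem}

\para{Proof.} Fix a small $\delta\in(0,1]$. The constants $C$ do not depend
on $\delta$ or $\la$.

\step{Step 1: A truncated equation.} Choose numbers $a_k\in(0,1/4)$ and an
increasing sequence $K_k\ge1$, in the order $a_0,K_0,a_1,K_1,\dots$ up to
$k=2m_0$, such that
\begin{equation}\label{const}
\omega(a_k)\le\delta,\qquad K_k\ge C_1a_k^{-2},\qquad
C_1K_{k-1}a_k+5\omega(a_k)\le\delta\min_{j<k}\kappa(K_j).
\end{equation}
The last condition is imposed for $k\ge1$. The large constant $C_1$ depends
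only on the data and is determined in Step 2. Let $K(\cdot)$ interpolate the
$K_k$ linearly. For $s\in(0,\infty)^{m_0}$, put
\[
\nu_\io=\sum_{j\in\M}\min\{2,\,2(s_j/s_\io-1)^+\},\qquad
k_\io=\lfloor\nu_\io\rfloor,\qquad \kappa_\io=\kappa(K_{k_\io+1}).
\]
Comparing the sums for $\io$ and $\ell$ term by term gives
\begin{equation}\label{rank}
s_\ell\ge2s_\io\ \Longrightarrow\ k_\ell\le k_\io-2 .
\end{equation}

Write $[t]_a=\max\{-a,\min\{t,a\}\}$. For $u\in C^1(G\times\M)$, let
$H_\io[u](x)$ be the value of the static game
\[
r\mapsto b\cdot\nabla u_\io+\sum_{\ell\ne\io}q_{\io\ell}(u_\ell-u_\io)
+c+\la(g-u_\io).
\]
This game has a saddle point by (\ref{ham}). We claim that for each $\la$
there is $u\in W^{2,p}$ with $\|u\|\le B$ and
\begin{equation}\label{trunc}
-L_\io u_\io=\big[H_\io[u]\big]_{K(\nu_\io)s_\io},\qquad
s_\io=\osc u_\io+\bl_\io .
\end{equation}
Consider the map
\[
u_\io\mapsto(I-L_\io)^{-1}\Big([u_\io]_{\Lambda Z_\io}
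+\big[H_\io[u]\big]_{K(\nu_\io)s_\io}\Big),\qquad\io\in\M,
\]
where $s_\io$ is computed from $[u_\io]_{\Lambda Z_\io}$. It is continuous
on $C^1$ and has relatively compact range, so it has a fixed point $u$ by
Schauder's theorem. Suppose that $u-\Lambda Z$ has a positive maximum, at
$(x,\io)$. Then $H_\io[u](x)<0$ by (\ref{Z}). Hence $-L_\io u_\io(x)<0$,
contrary to the maximum principle. Similarly $u\ge-\Lambda Z$. This proves
the claim.

\step{Step 2: The truncation error.} Put $v_\io=\min u_\io$, and define
\[
D_{\io\ell}=|v_\ell-v_\io|+s_\io+s_\ell,\qquad
\gamma_{\io\ell}=\big(|v_\ell-v_\io|-4s_\io-4s_\ell\big)^+,
\]
\begin{equation}\label{E}
\E(x,\io,r)=\delta\Big(\kappa_\io s_\io+\sum_{\ell\ne\io}
q_{\io\ell}(x,r)\,(\kappa_\ell s_\ell+\gamma_{\io\ell})\Big).
\end{equation}
We show that at every $(x,\io)$,
\begin{equation}\label{app}
\exists r_1\,\forall r_2:\ \R^{0,r}_\la u\le\E,\qquad\qquad
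\exists r_2\,\forall r_1:\ \R^{0,r}_\la u\ge-\E .
\end{equation}
By symmetry it is enough to prove the first statement. Write $k=k_\io$ and
$K=K(\nu_\io)\ge K_k$. If $H_\io[u](x)\le Ks_\io$, then
$L_\io u_\io(x)+H_\io[u](x)\le0$, and an action optimal at $x$ works.

Otherwise $L_\io u_\io(x)=-Ks_\io$. Since $\osc u_\io\le s_\io$, the
function $y\mapsto u_\io(y)+2s_\io|y-x|^2/a_k^2$ attains its minimum over
$|y-x|\le a_k$ at an interior point $y$. For $C_1$ large, the maximum
principle gives
\[
-L_\io u_\io(y)\le Cs_\io/a_k^2\le Ks_\io/2 .
\]
Thus $H_\io[u](y)\le Ks_\io/2$. Let $r_1$ be optimal at $y$, use it at $x$,
and let $r_2$ be arbitrary. We compare the two static games.

By (\ref{ell}), the drift terms differ by at most
$2\Lambda\|\nabla u_\io\|\le Ks_\io/4+Cs_\io$. The terms $c+\la(g-u_\io)$
differ by at most $C\bl_\io\le Cs_\io$. Next,
$|u_\ell-u_\io|\le\min\{2B,\gamma_{\io\ell}+5s_\io+5s_\ell\}$ and
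$\chi_\io\le s_\io$. By (\ref{rel}), the $\ell$th switching terms therefore
differ by at most
\[
Cs_\io+q_{\io\ell}(x,r)\Big(|u_\ell(x)-u_\ell(y)|+5\omega(a_k)s_\ell
+\delta\gamma_{\io\ell}\Big).
\]
If $s_\ell<2s_\io$, the first two terms in parentheses add up to at most
$Cs_\io$. If $s_\ell\ge2s_\io$, then (\ref{rank}) and (\ref{ell}) give
$\|\nabla u_\ell\|\le CK_{k-1}s_\ell$. By (\ref{const}), the same two terms
then add up to at most $\delta\kappa_\ell s_\ell$. Altogether,
\[
\R^{0,r}_\la u(x,\io)\le
-Ks_\io+\tfrac12Ks_\io+\tfrac14Ks_\io+Cs_\io+\E\le\E
\]
if $C_1$ is large. This proves (\ref{app}).

\step{Step 3: Finitely many profiles.} The function
$\psi_\io=(u_\io-v_\io)/s_\io$ belongs to
$P_\io(K_{k_\io+1})\subset P_\io(K_{2m_0})$. Apply Lemma \ref{l:prof}(a)
with $K=K_{2m_0}$ and a small $\eta$. This gives a finite set $\N$,
independent of $\la$, and profiles $\phi_\io\in\N$. Put
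\begin{equation}\label{f}
f_\io=v_\io+s_\io\phi_\io .
\end{equation}
Since $D_{\io\ell}\le C$ and
$D_{\io\ell}\le\gamma_{\io\ell}+5s_\io+5s_\ell$, we have
\begin{equation}\label{flux}
s_\io+\sum_{\ell\ne\io}(q_{\io\ell}+\chi_\io)D_{\io\ell}\le C_\delta\,\E,
\end{equation}
where $C_\delta$ depends on $\delta$ but not on $\la$ or $\eta$.

Given $(x,\io)$, take $y$ as in Lemma \ref{l:prof}(a). Below, $o(1)$ tends
to zero with $\eta$, uniformly in $\la$, $x$, and $r$. By (\ref{ell}), the
values and gradients of $\phi_\ell$ at $x$ differ from those of $\psi_\ell$
at $y$ by $o(1)$, for every $\ell$. Hence the diffusion, drift, and cost
terms of $\R^{0,r}_\la f(x,\io)$ and $\R^{0,r}_\la u(y,\io)$ differ by
$o(1)s_\io$. By (\ref{rel}), the $\ell$th switching terms differ by
$o(1)(q_{\io\ell}+\chi_\io)D_{\io\ell}$, and so do the $\ell$th terms of
$\E$. It follows from (\ref{flux}) that
\[
|\R^{0,r}_\la f(x,\io)-\R^{0,r}_\la u(y,\io)|+|\E(x,\io,r)-\E(y,\io,r)|
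\le o(1)\,\E(x,\io,r).
\]
Fix $\eta$ so small that this $o(1)$ is at most $1$, and that
$4\sqrt d\,\eta\le1$. Using at $x$ the actions that (\ref{app}) supplies at
$y$, we obtain at every $(x,\io)$
\begin{equation}\label{app2}
\exists r_1\,\forall r_2:\ \R^{0,r}_\la f\le2\E,\qquad\qquad
\exists r_2\,\forall r_1:\ \R^{0,r}_\la f\ge-2\E .
\end{equation}
Moreover, for each $\io$, either $s_\io\le2\bl_\io$ or
$\osc\psi_\io\ge1/2$. In the second case Lemma \ref{l:prof}(b) applies to
$\phi_\io$ with $K=K_{k_\io+1}$.

\step{Step 4: Definable choice of the parameters.} We now regard $v$ and $s$
as free parameters. A \emph{type} assigns to each $\io$ an integer
$0\le k_\io<2m_0$, a profile $\phi_\io\in\N$, and a label, \emph{flat} or
\emph{active}. The label active is allowed only if (\ref{bar}) has a smooth
solution for $\phi_\io$ and $K=K_{k_\io+1}$; we then fix one such solution
$\beta_\io$. For flat $\io$, put $\beta_\io=1$. There are finitely many
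types. A triple $(\la,v,s)$ is \emph{compatible} with a type if
\[
0<\la\le1,\qquad|v_\io|\le B,\qquad\bl_\io\le s_\io\le2B+2,\qquad
s_\io\le2\bl_\io\ \text{ for flat }\io .
\]
For such a triple define $\E$ and $f$ by (\ref{E}) and (\ref{f}), with
$\kappa_\io=\kappa(K_{k_\io+1})$ taken from the type. Inequality
(\ref{flux}) still holds.

Let $\R$ and $\E$ denote $\R^{0,r}_\la f(x,\io)$ and $\E(x,\io,r)$. Let
$\R'$ and $\E'$ result from either of two changes:
\begin{itemize}
\item[(i)] move $x$ by at most $2\theta$ to a point of $G_h$, and use
$\G^{h,r}$ with $0\le h\le h_0$;
\item[(ii)] replace the data by those of Lemma \ref{l:model}, with accuracy
$\theta$.
\end{itemize}
Since $\N$ is a finite subset of $C^2$, either change alters $\R$ and $\E$
by at most $o(1)$ times the left side of (\ref{flux}), as $\theta,h_0\to0$.
This is uniform over types, compatible triples, states, and actions. Fix
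$\theta$ and $h_0$ so that
\begin{equation}\label{tenth}
|\R'-\R|+|\E'-\E|\le\E/10 .
\end{equation}

Choose a finite $\theta$-dense set of \emph{nodes} in $G$. At each node and
regime, fix a model as in (ii), and write $\hat\R,\hat\E$ for the resulting
quantities. Call a compatible triple \emph{good} if, at every node and
regime,
\[
\exists\hat r_1\,\forall\hat r_2:\ \hat\R\le3\hat\E,\qquad\qquad
\exists\hat r_2\,\forall\hat r_1:\ \hat\R\ge-3\hat\E .
\]
The good triples of each type form a definable set. By Step 3 and
(\ref{tenth}), every $\la\in(0,1]$ occurs in a good triple of some type. By
Lemma \ref{l:omin}, a single type therefore has good triples
$(\la,v(\la),s(\la))$ for all $\la$ in an interval $(0,\la_*]$, with every
coordinate $C^1$ and monotone. The coordinates are bounded, so
$|v'|+|s'|$ is integrable there. For $\la>\la_*$, choose any good triple.

For the chosen triple, at each node and regime, (\ref{tenth}) gives an
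action $r_1\in R_1(\io)$ with $\R\le3.4\,\E$ for all $r_2$. For
$\la\le\la_*$, the set of such actions is compact and has a closed graph in
$\la$, so it has a Borel selection. Let $r_1(\la,y,\io)$ be the action
selected at the node nearest to $y$, with ties broken in a fixed order.
Using (\ref{tenth}) once more,
\begin{equation}\label{app4}
\R^{h,r}_\la f(x,\io)\le4\E(x,\io,r)
\quad\text{if }r=(r_1(\la,y,\io),r_2),\ x\in G_h,\ |x-y|\le\theta,\
h\le h_0 .
\end{equation}
The symmetric statement holds for player 2, with the same $f$.

\step{Step 5: Removing the error.} Define
\[
W(x,\io)=\sum_{j}\Phi_{v_j,s_j}(f_\io(x))
+\sum_{j}\sum_{\ell\ne j}\Phi_{v_j,D_{j\ell}}(f_\io(x))-s_\io\beta_\io(x).
\]
Then $\|W\|\le C$. Fix $x,\io,r,h$ as in (\ref{app4}), and write
$\G=\G^{h,r}$. For each $\Phi$ in these sums, concavity gives
\[
\G\Phi(f)=\Phi'(f)\,\G f-Q_\Phi ,
\]
where $Q_\Phi$ is the sum of a nonnegative spatial part and one nonnegative
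term for each switch. Since $0\le\Phi'\le1$, (\ref{app4}) yields
$\Phi'(f)\G f\le4\E+C\bl_\io$. We retain two kinds of terms from the
$Q_\Phi$.

First, for $\Phi=\Phi_{v_\io,s_\io}$ we have
$\Phi(f_\io)=s_\io\Theta(\phi_\io)$. The spatial part of $Q_\Phi$ is
therefore
\[
Q=s_\io\big(\tfrac12|\Theta''(\phi_\io)|\,
\nabla\phi_\io\cdot A\nabla\phi_\io+o(1)\big)\quad\text{as }h\to0,
\]
with no error when $h=0$. Only finitely many $\phi_\io$ and $\beta_\io$
occur. After decreasing $h_0$, we get
\[
-Q-\G(s\beta)\le C\bl_\io-\kappa_\io s_\io
-\sum_{\ell\ne\io}q_{\io\ell}\kappa_\ell s_\ell .
\]
For active $\io$ this follows from (\ref{bar}). For flat $\io$ it follows
from $\beta_\io=1$ and $s_\io\le2\bl_\io$. In both cases we used
$\beta_\ell\ge\kappa_\ell$.

Second, take $\Phi=\Phi_{v_\io,D_{\io\ell}}$. Both $f_\io$ and $f_\ell$ lie
within $2D_{\io\ell}$ of $v_\io$. The switch to $\ell$ thus contributes to
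$Q_\Phi$ at least
\[
q_{\io\ell}\,\frac{(f_\ell-f_\io)^2}{50D_{\io\ell}}
\ge\frac{q_{\io\ell}\gamma_{\io\ell}}{250}.
\]
Indeed, if $\gamma_{\io\ell}>0$, then
$|f_\ell-f_\io|\ge\frac12|v_\ell-v_\io|$ and
$D_{\io\ell}\le\frac54|v_\ell-v_\io|$.

Adding these estimates, we find a constant $C_2$, independent of $\delta$,
such that
\[
(\G-\la)W\le C_2(\E+\bl_\io)-\frac{\E}{250\delta}
\le C_2\bl_\io-\frac{\E}{500\delta},
\]
provided $\delta\le1/(500C_2)$. Set $w^+_\la=f+2000\,\delta\,(W+C_2Z)$. By
(\ref{Z}) and (\ref{app4}),
\[
\R^{h,r}_\la w^+_\la\le4\E-4\E=0,\qquad\|w^+_\la-f\|\le C\delta .
\]
Apply the same construction to $-f,-c,-g$ with the players exchanged, and
change the sign of the result. The same $\beta_\io$ serve, since $\Theta''$
is even. This gives a subsolution $w^-_\la$ with
$\|w^-_\la-f\|\le C\delta$. For small $\delta$, (a) and (b) follow.

For a fixed type, $w^\pm_\la$ depends on $(v,s)$ continuously in $C^2$, and
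in a Lipschitz way in the supremum norm. This gives (c) with
$\xi_0=C(|v'|+|s'|)$. If $d=0$, then $\G^{h,r}=\G^{0,r}$, and $h_0$ plays no
role. \qed

\subsection{Construction of the Strategies}

By Lemma \ref{l:key}(c), $w^\pm_\la$ has a uniform limit $w^\pm_0$ as
$\la\to0$. The following is the argument of \cite{MN}, adapted to our
decision times. We include it because the constants must not depend on $h$.

\begin{lem}\label{l:MN}
Let $0<\e\le1/4$, and take $w^\pm_\la$ and $h_0$ from Lemma
{\rm\ref{l:key}}. There are a constant $M$ and a strategy of player $1$,
both independent of $h\in[0,h_0]$, that guarantee
\[
J_t\le w_0^++7\e+M/t,\qquad J^\la\le w^+_0+7\e+M\la
\]
for all initial states, all $t>0$, and all $\la\in(0,1]$. The symmetric
statement holds for player $2$ and $w^-_0$.
\end{lem}

\para{Proof.} Write $w_\la=w^+_\la$, and let $S=1+\sup|w_\la-g|$. Put
$\xi(\la)=S\xi_0(\la)/\e+\la^{-1/2}$. For $\la_\circ\le\la_*$, define
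$\la(z)\in(0,\la_\circ]$ and $\Psi(z)$, for $z\ge0$, by
\[
z=\int_{\la(z)}^{\la_\circ}\frac{\xi(t)}t\,dt,\qquad
\Psi(z)=\int_0^{\la(z)}\xi(t)\,dt .
\]
Then $\Psi'(z)=-\la(z)$ and $|(\log\la)'(z)|\le\la_\circ^{1/2}$. Choose
$\la_\circ$ so small that $\Psi(0)\le\e$, and that
$|\la(z')-\la(z)|\le\e\la(z)/S$ whenever $|z'-z|\le2S$. All $w_\la$ with
$0\le\la\le\la_\circ$ are then within $\e$ of one another. Since
$\xi_0\le\e\xi/S$, we have for $|z'-z|\le2S$
\begin{equation}\label{slow}
\|w_{\la(z')}-w_{\la(z)}\|+\Psi(z')-\Psi(z)
\le-\la(z)(z'-z)+\frac{3\e}S\la(z)|z'-z| .
\end{equation}

Start with $z(0)=0$. At time $\tau_n$, player 1 sets $\la_n=\la(z(\tau_n))$
and chooses $r_1(\la_n,X(\tau_n))$. For $\tau_n\le t\le\tau_{n+1}$, put
\[
z(t)=\Big(z(\tau_n)+\int_{\tau_n}^t
\big(w_{\la_n}(X(s))-g+4\e\big)\,ds\Big)^+ .
\]
This counter uses the state between decision times. To obtain a strategy in
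the sense of Section II, we use instead the counter in which
$w_{\la_n}(X(s))$ is replaced by $\bar w_n=w_{\la_n}(X(\tau_n))$. The
functions $w_\la$ are Lipschitz in $x$ uniformly in $\la$, because $\N$ and
the set of barriers are finite and $s$ is bounded. A supersolution remains
one when its radius is reduced. We reduce $\theta$ so that
\begin{equation}\label{freeze}
|\bar w_n-w_{\la_n}(X(s))|\le\e/2\qquad(\tau_n\le s<\tau_{n+1}).
\end{equation}
From now on $z(t)$ denotes this second counter. It satisfies
$|z(t)-z(\tau_n)|\le S(t-\tau_n)\le2S$.

Let $Y(t)=C(t)+w_{\la(z(t))}(X(t))+\Psi(z(t))$, where $C(t)$ is the
accumulated running cost. By (\ref{slow}) and (\ref{freeze}), for
$\tau_n\le t\le\tau_{n+1}$,
\[
Y(t)-Y(\tau_n)\le w_{\la_n}(X(t))-w_{\la_n}(X(\tau_n))
+\int_{\tau_n}^t\Big(c+\la_n(g-w_{\la_n})-\frac\e2\la_n\Big)ds .
\]
The martingale property applies conditionally to $w_{\la_n}$. Indeed,
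$\la_n$ is known at time $\tau_n$, it lies in $[\la(St),\la_\circ]$ if
$\tau_n\le t$, and $\la\mapsto w_\la$ is continuous into $C^2$. Use
(\ref{super}) between $\tau_n\wedge t$ and $\tau_{n+1}\wedge t$, sum over
$n$, and apply bounded convergence. With $\tilde\la(s)=\la_n$ on
$[\tau_n,\tau_{n+1})$, this gives
\begin{equation}\label{Y}
\EE Y(t)+\frac\e2\,\EE\int_0^t\tilde\la\,ds\le Y(0).
\end{equation}
By (A2), $\EE|C(t)|\le B$, so $\EE Y(t)$ is bounded below. Hence
$\EE\int_0^\infty\tilde\la\,ds\le M_1$, with $M_1$ independent of $h$ and of
the play.

The positive part in the definition of $z$ has an effect only if
$z(\tau_n)\le2S$. In that case $\la_n\ge\la(2S)$, and it adds at most
$S(t-\tau_n)$. Write $\bar w(s)=\bar w_n$ on $[\tau_n,\tau_{n+1})$. Since
$z(t)\ge0$,
\[
\int_0^tg\,ds\le\int_0^t\bar w\,ds+4\e t
+\frac S{\la(2S)}\int_0^t\tilde\la\,ds .
\]
The total variation of $\la\mapsto w_\la$ on $[0,\la_\circ]$ is at most
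$\e\Psi(0)/S\le\e/4$. Together with (\ref{freeze}) and (\ref{Y}), this gives
\[
\EE[C(s)+\bar w(s)]\le\EE Y(s)+\e\le w_0(X(0))+3\e .
\]
The bound on $J_t$ follows, with $M=SM_1/\la(2S)$. For $h=0$,
$J^\la=\int_0^\infty\la^2e^{-\la t}\,tJ_t\,dt$, which gives the bound on
$J^\la$. For $h>0$, summation by parts gives the same bound. \qed

\para{Proof of Theorem \ref{t:main}.} Suppose first that $h=0$ or $d=0$, so
that Lemma \ref{l:key} applies to $\Gamma^h$ for every $\e$. By Lemma
\ref{l:ver},
\begin{equation}\label{sand}
w^-_\la\le V^{h,-}_\la\le V^{h,+}_\la\le w^+_\la\le w^-_\la+\e .
\end{equation}
Since $\e$ is arbitrary, the upper and lower values agree. Since $w^+_\la$
converges uniformly, $V^h_\la$ is uniformly Cauchy as $\la\to0$. Its limit
satisfies $w^-_0\le V^h\le w^+_0\le w_0^-+\e$. Lemma \ref{l:MN} now gives
(\ref{unif}) with $9\e$ in place of $\e$ and $t_0=1+M/\e$.

If $h>0$ and $d\ge1$, regard $\Gamma^h$ as a game with $d=0$ and regime set
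$G_h\times\M$. Its strategies are the strategies of $\Gamma^h$ with radius
less than $h$. Condition (A2) holds with $G_h\times\T$ and the same $Z$.
Each spatial rate is either positive and continuous or identically zero, so
it is tame with $F=1$ or $F=0$. Hence (A3) and (R) are preserved. Up to
terms independent of $r$, the new static game has the form (\ref{ham}),
with $p$ a central difference quotient. Hence (O) is preserved too, and the
first case applies. \qed

\section{Numerical Methods for Regime-Switching Differential Games}

\subsection{Convergence Uniform in the Discount Rate}

The convergence statement in \cite{SY} concerns one fixed discount rate.
Since $h_0$ in Lemma \ref{l:key} does not depend on $\la$, the mesh here
need not be refined as the discount rate decreases.

\begin{thm}\label{t:num}
Assume {\rm(A1)--(A3)} and either {\rm(O)} or {\rm(R)}. Then
\[
\lim_{h\to0}\ \sup_{0<\la\le1}\ \max_{G_h\times\M}|V^h_\la-V^0_\la|=0,
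\qquad
\lim_{h\to0}\ \max_{G_h\times\M}|V^h-V^0|=0 .
\]
Moreover, for every $\e>0$ there are $h_0>0$, $t_0$, and a single pair of
strategies that satisfies {\rm(\ref{unif})} with $V=V^0$ in every game
$\Gamma^h$, $0\le h\le h_0$.
\end{thm}

\para{Proof.} For $0\le h\le h_0$, (\ref{sand}) holds with the same
functions $w^\pm_\la$. Hence $|V^h_\la-V^0_\la|\le\e$ on the grid for every
$\la\in(0,1]$. Letting $\la\to0$ gives $|V^h-V^0|\le\e$. The last assertion
follows from Lemma \ref{l:MN} and $\|w^\pm_0-V^0\|\le\e$, after replacing
$\e$ by $\e/9$. \qed

\subsection{The Positivity Assumption}

The next example adapts the four-state constructions of \cite{Zil,SV}. The
position of the diffusion takes the place of their lacunary action set.

\begin{prop}\label{p:ex}
Theorem {\rm\ref{t:main}} fails if $\rho_{\io\ell}>0$ is weakened to
$\rho_{\io\ell}\ge0$. There is a game on the circle, with data smooth in $x$
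and polynomial and separable in the controls, such that every $\Gamma^h$
with $h>0$ has a uniform saddle point and $\Gamma^0$ has none.
\end{prop}

\para{Proof.} Take $A=1$, $b=c=0$, and ordinary controls in $[0,1]$. The
regimes are $0,1,0^*,1^*$. Let $g=0$ in $0$ and $0^*$, and $g=1$ in $1$ and
$1^*$. Let $\varphi$ be a smooth probability density with compact support in
$(1/2,1)$. For $n\ge1$, put $\varphi_n(x)=2^n\varphi(2^nx)$ on $[0,1)$, and
$t_n=2^{-10^n}$. The nonzero rates are
\[
q_{01}=r_2\sum_nt_n\varphi_n,\qquad q_{00^*}=r_2\sum_nt_n^3\varphi_n,\qquad
q_{10}=r_1,\qquad q_{11^*}=r_1^2 .
\]
They are smooth. For $h>0$, Theorem \ref{t:main} with $d=0$ applies to
$\Gamma^h$.

Fix $\e\in(0,1/4)$ and let $n$ be large. The functions $w$ below equal $0$
in regime $0^*$ and $1$ in regime $1^*$, so their residuals vanish there.
Subscripts on $w$ denote regimes.

Let $\la=t_n^5$, $w_0=\e$, $w_1=\e+2\sqrt\la$, and $r_1=\sqrt\la$. The
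residual in regime $1$ is $-2\la w_1\le0$. In regime $0$ it is
\[
r_2\sum_jt_j\varphi_j\,(2\sqrt\la-\e t_j^2)-\e\la .
\]
The terms with $j\le n$ are nonpositive, and those with $j>n$ contribute at
most $o(\la)$. So $w$ is a supersolution, and $V^{0,+}_\la(\cdot,0)\le\e$.

Now let $\la=t_n^3$, $w_1=1-\e$, and $w_0=1-\e-\e\sqrt\la+\la y$. Here $y$
is periodic, $y''/2=1-\varphi_n$, and $y(0)=0$, so that $\|y\|\le4$. Then
$\e\sqrt\la/2\le w_1-w_0\le2\e\sqrt\la$. The residual in regime $1$ is at
least $\e(r_1-\sqrt\la)^2\ge0$. Let $2\theta$ be less than the distance from
the support of $\varphi_n$ to the other supports. Player 2 chooses $r_2=1$
at decision points within $\theta$ of the support of $\varphi_n$, and
$r_2=0$ elsewhere. The residual in regime $0$ is then
\[
\la(1-\varphi_n)+\varphi_n\big(t_n(w_1-w_0)-\la w_0\big)-\la w_0
\ge\varphi_n\big(\tfrac12\e t_n^{5/2}-2t_n^3\big)\ge0 .
\]
So $w$ is a subsolution, and $V^{0,-}_\la(\cdot,0)\ge1-2\e$.

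A uniform saddle point would force $V^{0,+}_\la$ and $V^{0,-}_\la$ to have a
common limit as $\la\to0$. The two bounds exclude this. \qed

\section{Further Remarks}

Definability is required only of the control sets and the factors
$F_{\io\ell}$ outside $\T$. The drift, the costs, and the factors
$\rho_{\io\ell}$ are merely continuous. Diagonal dominance serves only to
construct the chains, so the assertions about $\Gamma^0$ hold for every
H\"older continuous positive definite $A$. The nearly optimal strategies use
the current state and one real counter, and they require observation of the
realized cost $g$.

The results have definite limits. The differential game is posed on a torus,
and termination is modeled by absorbing regimes. Thus Theorem \ref{t:main}
contains the discrete existence theorems of \cite{SY}, but not their
differential game stopped at the boundary of a domain. We do not treat
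controlled diffusion matrices, and we obtain no rate in $h$ or $\la$.
Proposition \ref{p:ex} shows that rates vanishing on part of the torus need
an additional hypothesis. We do not know whether joint definability in the
state and the controls suffices under (O).

\end{document}
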